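# THE SHARP RATE OF ASYMPTOTIC REGULARITY OF A HYBRID STEEPEST DESCENT METHOD FOR COUNTABLE PROJECTIONS WITH STEP SIZES O(1/n) IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast $\|x_{n+1}-x_n\|$ tends to zero in the hybrid steepest descent method with W-mappings when the step sizes are $O(1/n)$ but otherwise arbitrary. The operator is strongly monotone and Lipschitzian, and the weights are bounded away from one. For metric projections onto countably many closed convex sets with a common point, the rate is $O(\sqrt{\log n}/n)$. We construct two convex sets in an infinite-dimensional Hilbert space, and step sizes, for which this order is attained infinitely often. The logarithm is absent for linear subspaces, while for general nonexpansive mappings the best uniform rate is $1/\sqrt n$.

2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 47J20.

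*Key words and phrases.* hybrid steepest descent method, W-mapping, metric projection, asymptotic regularity, lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T_1,T_2,\dots$ be *nonexpansive* (that is, 1-Lipschitzian) mappings on $H$ whose set $F$ of common fixed points is nonempty. Let $A:H\to H$ be $\beta$-Lipschitzian and $\alpha$-*strongly monotone*, which means that

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|x-y\|^2$$

for all $x,y\in H$. Exactly one point $u^*\in F$ satisfies the *variational inequality* $\langle y-u^*,Au^*\rangle\ge0$ for all $y\in F$. To approximate it, Iemoto and Takahashi [12] combined Yamada's *hybrid steepest descent method* [21] with the W-mappings $W_n$ generated by $T_n,\dots,T_1$ and weights $\gamma_n,\dots,\gamma_1\in[a,b]\subset(0,1)$. Their scheme is $x_1\in H$ and

$$x_{n+1}=(I-\lambda_n\rho A)W_nx_n,\tag{1}$$

where $0<\rho<2\alpha/\beta^2$ and $\lambda_n\in(0,1]$. They proved that $x_n\to u^*$ as soon as $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$; see also [2]. The statements in [12] say "inverse strongly monotone", but the proofs use strong monotonicity, which we assume.

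The earlier theorems of Yamada [21] and of Xu and Kim [20] restrict the variation of $\{\lambda_n\}$. What removes this restriction is [12, Lemma 3.1], which gives $\|x_{n+1}-x_n\|\to0$ without a rate. The lemma is then used for metric projections [12, Theorem 3.3] and for constrained linear inverse problems [12, Theorem 4.1].

Rates are known in several other situations. For particular regular step sizes, Halpern-type methods have the rate $O(1/n)$; see Sabach and Shtern [16], Lieder [14], Cheval and Leuştean [7] and, with rapidly decaying errors, Dumitru and Leuştean [10]. Körnlein [13] gave a quantitative analysis of Yamada's theorems. Sulaver [18] obtained rates for W-mappings under an error bound. For arbitrary $\lambda_n=O(1/n)$, one can regard (1) as an inexact averaged iteration, as in Bravo, Cominetti and Pavez-Signé [5], and this leads to the order $1/\sqrt n$. We know of no better estimate for such step sizes, even for projections onto convex sets, unless the sets satisfy a regularity condition.

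Our aim is to find out exactly how far [12, Lemma 3.1] can be improved for step sizes $\lambda_n=O(1/n)$. Under the assumptions above, the answer is as follows.

| The mappings $T_k$ | Bound for $\Vert x_{n+1}-x_n\Vert$ | Reference |
|---|---|---|
| projections onto closed subspaces | $O(1/n)$ | Theorem 3.3 |
| projections onto closed convex sets | $O(\sqrt{\log n}/n)$, attained | Theorems 3.1 and 3.2 |
| nonexpansive mappings | $O(1/\sqrt n)$, best uniform order | Theorem 3.4 |

The main result is the second line, and in particular the example. It uses one hyperplane and one convex set in an infinite-dimensional space, together with the operator $Ax=x-u$. It works for every choice of the weights, and a single sequence $\{x_n\}$ attains the order $\sqrt{\log n}/n$ infinitely often. The first line shows that no example with subspaces can do this.

The two theorems also measure how accurately the step sizes must be chosen. Suppose that $|\lambda_n-2/(n+1)|\le\eta_n/n$, where $\{\eta_n\}$ is nonincreasing. For projections, the rate $O(1/n)$ survives if $\eta_n=O(1/\sqrt{\log n})$, and it can fail whenever $\eta_n\sqrt{\log n}\to\infty$.

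The upper bound rests on a discrete analogue, for W-mappings, of Brezis's regularizing estimate for convex gradient flows [6], in the squared form found in [1, Chapter 4]. We prove it with Widman's hole-filling device [19]. The example uses a maximum of affine functions which activates new coordinates one after another, as do the lower bounds for subgradient methods of Harvey, Liaw, Plan and Randhawa [11]. The difficulty here is that the mapping is fixed and nonexpansive, and only the scalars $\lambda_n$ are available to steer the iterates.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. A point $q\in C$ equals $P_Cx$ if and only if $\langle x-q,y-q\rangle\le0$ for all $y\in C$. The mapping $I-P_C$ is 1-Lipschitzian and is the gradient of the convex function $\frac12d(\cdot,C)^2$. The Baillon–Haddad theorem says that a $\theta$-Lipschitzian gradient $B$ of a convex function on $H$ satisfies $\|Bx-By\|^2\le\theta\langle Bx-By,x-y\rangle$. See [4] for these facts. For $T:H\to H$, put

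$$D_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2 .$$

The W-mapping $W_m$ is defined by

$$U_{m,m+1}=I,\qquad U_{m,k}=\gamma_kT_kU_{m,k+1}+(1-\gamma_k)I\quad(k=m,\dots,1),\qquad W_m=U_{m,1}.$$

Our upper bounds are proved under the following assumption.

**(H)** The $T_k$ are nonexpansive and have a common fixed point $p$, and $0<\gamma_k\le b<1$. The operator $A$ is $\alpha$-strongly monotone and $\beta$-Lipschitzian, and $0<\rho<2\alpha/\beta^2$. The step sizes satisfy $0<\lambda_n\le\min\{1,\Lambda/n\}$, and $\{x_n\}$ is generated by (1).

The letter $c$ denotes positive constants depending only on $b,\alpha,\beta,\rho,\Lambda,\|x_1-p\|,\|Ap\|$ and on the number $\kappa$ introduced below. Under (H), we have $\|W_mx-W_nx\|\le b^n\|U_{m,n+1}x-x\|\le2b^n\|x-p\|$ for $m\ge n$. So $Wx=\lim_nW_nx$ exists [17], $W$ is nonexpansive and $Wp=p$.

**Lemma 2.1.** *Assume (H), and put $\varepsilon_n=x_{n+1}-Wx_n$ and $S_N=\max_{n\le N}n\|x_{n+1}-x_n\|$. Then*

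$$\|x_n-p\|\le c,\qquad\|\varepsilon_n+\lambda_n\rho AWx_n\|\le cb^n,\qquad\|\varepsilon_n\|\le c/n,\tag{2}$$

$$\|x_n-x_N\|^2\le cS_N\frac{N-n}{N}\qquad(N/2\le n\le N).\tag{3}$$

*Proof.* Put $r=1-\sqrt{1-\rho(2\alpha-\rho\beta^2)}$. The mapping $I-\lambda_n\rho A$ is $(1-\lambda_nr)$-Lipschitzian. Hence $\|x_n-p\|\le\max\{\|x_1-p\|,\rho\|Ap\|/r\}$ by induction, as in [12]. The rest of (2) follows from $\|W_nx_n-Wx_n\|\le cb^n$. For (3), multiply the bounds $\|x_n-x_N\|\le c$ and $\|x_n-x_N\|\le2S_N(N-n)/N$. □

Fix $m$. For $1\le k\le m$, put $\pi_k=\gamma_1\cdots\gamma_k$ and

$$V_k=U_{m,k+1},\qquad g_k=(I-T_k)V_k,\qquad h_k=I-T_kV_k .$$

The next lemma is a two-point form of the descent estimate in [18, Theorem 3.1].

**Lemma 2.2.** *We have $V_m=I$, $I-V_k=\gamma_{k+1}h_{k+1}$ for $k<m$, and $I-W_m=\gamma_1h_1=\sum_k\pi_kg_k$. Moreover,*

$$D_{W_m}(x,y)=\sum_{k=1}^m\pi_k\Big\{D_{T_k}(V_kx,V_ky)+(1-\gamma_k)\|h_kx-h_ky\|^2\Big\}.\tag{4}$$

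*Proof.* The first assertions follow from $I-U_{m,k}=\gamma_kh_k$ and $h_k=g_k+(I-V_k)$. The formula for the squared norm of a convex combination gives

$$D_{U_{m,k}}(x,y)=\gamma_k\Big\{D_{U_{m,k+1}}(x,y)+D_{T_k}(V_kx,V_ky)+(1-\gamma_k)\|h_kx-h_ky\|^2\Big\}.$$

Iterating this identity, we get (4). □

Let $\kappa\ge1$, let $T:H\to H$ and put $B=I-T$. We call $T$ *$\kappa$-gradient-like* if

**(G1)** $\|Bx-By\|^2\le\kappa D_T(x,y)$ for all $x,y\in H$;

**(G2)** for every finite sequence $z_0,\dots,z_n$ in $H$,

$$\sum_{t=0}^{n-1}\langle Bz_t-Bz_0,z_{t+1}-z_t\rangle\ge-\kappa\Big(\sum_{t=0}^{n-1}D_T(z_t,z_{t+1})^{1/2}\Big)^2 .$$

Condition (G1) implies that $T$ is nonexpansive and that $B$ is monotone. Condition (G2) is an approximate cyclic monotonicity. Both conditions are preserved by pointwise limits and by adding a constant vector to $T$.

**Lemma 2.3.** *The following statements hold.*

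(i) *If $f$ is convex and $\nabla f$ is $\theta$-Lipschitzian with $1\le\theta<2$, then $I-\nabla f$ is $\frac{\theta}{2-\theta}$-gradient-like. In particular, metric projections are 1-gradient-like.*

(ii) *The composition of two $\kappa$-gradient-like mappings is $3\kappa$-gradient-like.*

(iii) *Under (H), $W$ satisfies (G1) with the constant $1/(1-b)$. If every $T_k$ is $\kappa$-gradient-like, then $W$ is $\frac{2\kappa}{1-b}$-gradient-like.*

*Proof.* Given $z_0,\dots,z_n$, write $\Delta_tG=Gz_{t+1}-Gz_t$ for a mapping $G$. For the mapping $T$ under consideration, put $D_t=D_T(z_t,z_{t+1})$ and $\mathcal L=\sum_tD_t^{1/2}$.

(i) Here $B=\nabla f$. The Baillon–Haddad theorem gives

$$D_t=2\langle\Delta_tB,\Delta_tI\rangle-\|\Delta_tB\|^2\ge(2-\theta)\langle\Delta_tB,\Delta_tI\rangle\ge\frac{2-\theta}{\theta}\|\Delta_tB\|^2,$$

which proves (G1). By convexity,

$$\sum_t\langle Bz_{t+1},\Delta_tI\rangle\ge f(z_n)-f(z_0)\ge\langle Bz_0,z_n-z_0\rangle .$$

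So the left side of (G2) is at least $-\sum_t\langle\Delta_tB,\Delta_tI\rangle\ge-\mathcal L^2/(2-\theta)$.

(ii) Let $T=T'T''$, $B'=I-T'$ and $B''=I-T''$. Then

$$B=B''+B'T'',\qquad D_T(x,y)=D_{T''}(x,y)+D_{T'}(T''x,T''y),$$

so (G1) holds with $2\kappa$. The left side of (G2) equals

$$\sum_t\langle B''z_t-B''z_0,\Delta_tI\rangle+\sum_t\langle B'T''z_t-B'T''z_0,\Delta_tT''\rangle+\sum_{s<t}\langle\Delta_s(B'T''),\Delta_tB''\rangle .$$

Each sum is at least $-\kappa\mathcal L^2$: the first two by (G2) and the last by (G1).

(iii) It suffices to treat $T=W_m$. By (4), $D_T(x,y)\ge\gamma_1(1-b)\|h_1x-h_1y\|^2$. Since $B=\gamma_1h_1$, this proves (G1). By Lemma 2.2, the left side of (G2) equals

$$\sum_{k=1}^m\pi_k\sum_t\langle g_kz_t-g_kz_0,\Delta_tV_k\rangle+\sum_{s<t}\sum_{k=1}^{m-1}\pi_{k+1}\langle\Delta_sg_k,\Delta_th_{k+1}\rangle .$$

Put $D_{k,t}=D_{T_k}(V_kz_t,V_kz_{t+1})$. By (G2) for $T_k$, Minkowski's inequality and (4), the first term is at least

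$$-\kappa\sum_k\pi_k\Big(\sum_tD_{k,t}^{1/2}\Big)^2\ge-\kappa\Big(\sum_t\Big(\sum_k\pi_kD_{k,t}\Big)^{1/2}\Big)^2\ge-\kappa\mathcal L^2 .$$

By (4) and (G1) for $T_k$, we also have $\sum_k\pi_k\|\Delta_sg_k\|^2\le\kappa D_s$ and $\sum_k\pi_k\|\Delta_th_k\|^2\le D_t/(1-b)$. The Cauchy–Schwarz inequality shows that the second term is at least $-\sqrt{\kappa/(1-b)}\,\mathcal L^2$. □

The following theorem is needed only for subspaces.

**Theorem 2.1** ([8]). *Let $T$ be a bounded linear operator on a complex Hilbert space and let $P$ be a polynomial. Then $\|P(T)\|\le(1+\sqrt2)\sup_{\|z\|=1}|P(\langle Tz,z\rangle)|$.*

## 3. Main theorems

We first prove the upper bound and then construct the example. The upper bound needs two lemmas. In the first one, it is essential that $\|Bz\|^2$ has the coefficient one, because the estimate will be iterated about $\log n$ times.

**Lemma 3.1.** *Let $T:H\to H$ and $B=I-T$.*

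(i) *If $T$ satisfies (G1), then $\|Bx\|^2\le\|Bz\|^2+\kappa\|x-Tz\|^2$ for all $x,z\in H$.*

(ii) *If $T$ is $\kappa$-gradient-like, there is $K\ge\kappa$, depending only on $\kappa$, such that*

$$\|BT^ny\|^2\le\|Bz\|^2+K\frac{\|y-z\|^2}{n^2}\qquad(y,z\in H,\ n\ge1).$$

*Proof.* (i) Put $w=x-Tz$. Then $x-z=w-Bz$ and $Tx-Tz=w-Bx$. Hence (G1) gives

$$\|Bx\|^2-\|Bz\|^2\le2\langle w,Bx-Bz\rangle-\kappa^{-1}\|Bx-Bz\|^2\le\kappa\|w\|^2 .$$

(ii) Put $y_t=T^ty$, $v_t=By_t=y_t-y_{t+1}$, $R=\|y-z\|$ and $\phi(t)=\|v_t\|^2-\|Bz\|^2$. Then $\phi$ is nonincreasing and $D_T(y_t,y_{t+1})=\phi(t)-\phi(t+1)$.

Fix $m\ge1$ and put $\delta=\phi(0)-\phi(2m)$. Applying (G2) to $y_0,\dots,y_{2m}$ and using the Cauchy–Schwarz inequality, we get $\sum_{t<2m}\langle v_t-v_0,v_t\rangle\le2m\kappa\delta$. Since $2\langle v_t-v_0,v_t\rangle\ge\|v_t-v_0\|^2-\delta$ for $t\le2m$, it follows that

$$\sum_{t<2m}\|v_t-v_0\|^2\le6m\kappa\delta.\tag{5}$$

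Choose $t$ with $m\le t<2m$ and $\|v_t-v_0\|^2\le6\kappa\delta$, and put

$$q=v_t+\frac{y_t-z}{t}=\frac{y-z}{t}+(v_t-v_0)-\frac1t\sum_{s<t}(v_s-v_0).$$

By (5), $\|q\|\le R/m+2\sqrt{6\kappa\delta}$. Monotonicity of $B$ gives $\langle v_t-Bz,q-v_t\rangle\ge0$. Therefore

$$\phi(t)=2\langle v_t-Bz,v_t\rangle-\|v_t-Bz\|^2\le2\langle v_t-Bz,q\rangle-\|v_t-Bz\|^2\le\|q\|^2,$$

and so $\phi(2m)\le2R^2/m^2+48\kappa(\phi(0)-\phi(2m))$.

We apply this result to the pair $T^sy,T^sz$. Since $\|BT^sz\|\le\|Bz\|$ and $\|T^sy-T^sz\|\le R$, we obtain

$$\phi(s+2m)\le\theta\phi(s)+(1-\theta)\frac{2R^2}{m^2},\qquad\theta=\frac{48\kappa}{48\kappa+1},$$

for all $s\ge0$ and $m\ge1$. Choose an integer $l$ with $\theta^l\le1/8$. Iterating $l$ times, we have

$$\phi(s+2ml)\le\theta^l\phi(s)+2R^2/m^2.\tag{6}$$

By (i), $\phi(n)\le\phi(1)\le\kappa R^2$ for $n\ge1$. Induction on $j$, using (6) with $s=2^{j+1}l$ and $m=2^j$, now shows that $\phi(2^{j+1}l)\le16\kappa R^24^{-j}$ for all $j\ge0$. Since $\phi$ is nonincreasing, the assertion holds with $K=256\kappa l^2$. □

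**Lemma 3.2.** *Let $T$ be $\kappa$-gradient-like, let $B=I-T$ and let $x_{n+1}=Tx_n+\varepsilon_n$ for $n\ge1$. If $m=2^J<N$ with $J\ge1$, then for every $z\in H$,*

$$\|Bx_N\|^2\le\|Bz\|^2+8K\Big(\frac{\|x_{N-m}-z\|^2}{m^2}+\sum_{n=N-m}^{N-1}\frac{\|\varepsilon_n\|^2}{N-n}\Big).$$

*Proof.* For $1\le j\le J$, put

$$z_j=T^{2^{j-1}}x_{N-2^j},\qquad E_j=\sum_{2^{j-1}<N-n\le2^j}\frac{\|\varepsilon_n\|^2}{N-n}.$$

Nonexpansiveness and the Cauchy–Schwarz inequality give $\|z_j-x_{N-2^{j-1}}\|^2\le2^{2j-1}E_j$. So Lemma 3.1(ii) yields

$$\|Bz_j\|^2\le\|Bz_{j+1}\|^2+8KE_{j+1}\quad(j<J),\qquad\|Bz_J\|^2\le\|Bz\|^2+4K\frac{\|x_{N-m}-z\|^2}{m^2}.$$

Finally, $\|x_N-Tz_1\|\le\|\varepsilon_{N-1}\|+\|\varepsilon_{N-2}\|$, and Lemma 3.1(i) gives

$$\|Bx_N\|^2\le\|Bz_1\|^2+3\kappa\big(\|\varepsilon_{N-1}\|^2+\tfrac12\|\varepsilon_{N-2}\|^2\big).$$

Adding these inequalities completes the proof. □

A *tolerance sequence* is a nonincreasing sequence $\{\eta_n\}\subset(0,1]$ such that $\eta_n\sqrt{\log(n+1)}$ is nondecreasing. Examples are $\eta_n=(\log2/\log(n+1))^\theta$ with $0\le\theta\le1/2$. We shall consider the condition

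$$\Big|\lambda_n-\frac2{n+1}\Big|\le\frac{\eta_n}{n}\qquad(n\ge1).\tag{7}$$

**Theorem 3.1.** *Assume (H). Suppose that the $T_k$ are metric projections or, more generally, that they are all $\kappa$-gradient-like. Put*

$$\omega_N^2=N^2\sum_{N/2\le n<N}\frac{(\lambda_n-\lambda_N)^2}{N-n}.$$

*Then, for all $N\ge1$,*

$$\|x_{N+1}-x_N\|\le\frac cN\Big(1+\max_{n\le N}\omega_n\Big)\le\frac{c\sqrt{\log(N+1)}}{N}.$$

*If (7) holds with a tolerance sequence, then $\|x_{N+1}-x_N\|=O(\eta_N\sqrt{\log N}/N)$.*

*Proof.* Let $N\ge4$ and choose a power of two $m$ with $N/4<m\le N/2$. By Lemma 2.3, the mapping $Tx=Wx+\varepsilon_N$ is gradient-like. It satisfies

$$x_{n+1}=Tx_n+(\varepsilon_n-\varepsilon_N),\qquad x_N-Tx_N=x_N-x_{N+1},\qquad p-Tp=-\varepsilon_N .$$

Lemma 3.2 with $z=p$, together with (2), gives

$$\|x_{N+1}-x_N\|^2\le\frac c{N^2}+c\sum_{N/2\le n<N}\frac{\|\varepsilon_n-\varepsilon_N\|^2}{N-n}.$$

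For these $n$, we have from (2) that

$$\|\varepsilon_n-\varepsilon_N\|\le c\big(|\lambda_n-\lambda_N|+\|x_n-x_N\|/N+b^{N/2}\big).$$

Using (3), we obtain $N^2\|x_{N+1}-x_N\|^2\le c(1+S_N+\omega_N^2)$. By boundedness, this also holds for $N<4$. Taking maxima gives $S_N^2\le c(1+S_N+\max_{n\le N}\omega_n^2)$, and hence $S_N\le c(1+\max_{n\le N}\omega_n)$. The bound $\lambda_n\le\Lambda/n$ gives $\omega_N^2\le c\log(N+1)$.

Suppose that (7) holds. For $N/2\le n\le N$ we have $\eta_n\le\sqrt2\,\eta_N$, so

$$|\lambda_n-\lambda_N|\le c\big((N-n)/N^2+\eta_N/N\big).$$

Thus $\omega_N\le c(1+\eta_N\sqrt{\log(N+1)})$. The last assertion follows because $\eta_N\sqrt{\log(N+1)}$ is positive and nondecreasing. □

We turn to the example. The next lemma produces a convex function and a polygonal path along which the velocity is the negative gradient plus a bounded multiple of one fixed vector $u$. The speed on the $L$th segment is nevertheless at least $\sqrt L$.

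**Lemma 3.3.** *Let $u,e_1,\dots,e_L,f_0,\dots,f_L$ be orthonormal. There are vectors $a_0=0,a_1,\dots,a_L$ in their span and numbers $\chi_1,\dots,\chi_L\in[-9,9]$ such that, with $d_j=\chi_ju-a_j$, the following hold.*

(i) *For $1\le j\le L$, we have $-6\le\langle a_j,u\rangle\le0$ and $\|a_j\|,\|d_j\|\le7\sqrt L$. Moreover, $\|d_L\|\ge\sqrt L$.*

(ii) *Let $p_1\in H$ and $\tau>0$. For $1\le j\le L$, define*

$$p_{j+1}=p_j+\tau32^{-j}d_j,\qquad\psi_j(x)=\psi_{j-1}(x)+\langle a_j-a_{j-1},x-p_j\rangle,$$

*where $\psi_0=0$. Then $\psi_j=\max_k\psi_k$ on the segment $[p_j,p_{j+1}]$ for $1\le j\le L$, and $\psi_0=\max_k\psi_k$ on the ray $\{p_1+\theta u:\theta\ge0\}$.*

*Proof.* For $j\ge1$, define $\xi_j$ and $\delta_j$ by the following table, with the single exception $\delta_1=-5$.

| $j \bmod 4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| $\xi_j$ | $-2$ | $-3$ | $-6$ | $-5$ |
| $\delta_j$ | $2$ | $-6$ | $-2$ | $6$ |

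Put

$$w_j=2(f_{j-1}+f_j)+e_1+\dots+e_j,\qquad a_j=\xi_ju+w_j,\qquad\chi_j=\xi_j+\delta_j .$$

Then $d_j=\delta_ju-w_j$ and $\|w_j\|^2=j+8$, so (i) holds. For $k>j$, the product $\langle w_j,w_k\rangle$ equals $j+4$ if $k=j+1$ and equals $j$ otherwise. We claim that

$$\langle a_j-a_{j-1},d_j\rangle=1,\qquad|\langle a_j-a_{j-1},d_k\rangle|\le23,\qquad\langle a_k-a_j,d_j\rangle\ge0\tag{8}$$

for $1\le j\le L$ and $j<k\le L$.

The first expression is $10-9$ for $j=1$. For $j\ge2$ it is $(\xi_j-\xi_{j-1})\delta_j-5=6-5$. The second is at most $3\cdot6+5$. The third equals $(\xi_k-\xi_j)\delta_j+4$ if $k=j+1$, and $(\xi_k-\xi_j)\delta_j+8$ otherwise. The table shows that $(\xi_{j+1}-\xi_j)\delta_j\ge-2$, and that $(\xi_k-\xi_j)\delta_j\ge-8$ for all $k$. This proves (8).

Put $\tau_j=\tau32^{-j}$ and let $x=p_j+\theta d_j$ with $0\le\theta\le\tau_j$. By (8), $\psi_j(x)-\psi_{j-1}(x)=\theta\ge0$, and for $1\le i<j$,

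$$\psi_i(x)-\psi_{i-1}(x)\ge\tau_i-23\sum_{l>i}\tau_l\ge\tau_i\Big(1-\frac{23}{31}\Big)>0 .$$

Hence $\psi_j(x)\ge\psi_k(x)$ for $k<j$. For $k>j$, interchanging the order of summation gives

$$\psi_k(x)-\psi_j(x)=-(\tau_j-\theta)\langle a_k-a_j,d_j\rangle-\sum_{j<l<k}\tau_l\langle a_k-a_l,d_l\rangle\le0 .$$

In particular, $\psi_k(p_1)\le\psi_1(p_1)=0$ for all $k$. Since $\psi_k$ has the gradient $a_k$ and $\langle a_k,u\rangle\le0$, we get $\psi_k\le0$ on the ray. □

We can now prove the lower bound. The constant in it does not depend on the weights.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $\gamma_1,\gamma_2,\dots\in(0,1]$ and let $\{\eta_n\}$ be a tolerance sequence. There exist a closed hyperplane $C_1$, a closed convex set $C_2$ with $0\in C_1\cap C_2$, a unit vector $u$, and step sizes $\lambda_n\in(0,1]$ satisfying (7) and $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, with the following property.*

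*Put $C_k=H$ for $k\ge3$, $T_k=P_{C_k}$, $Ax=x-u$, $\rho=1$ and $x_1=u$. Then the sequence (1) satisfies*

$$\|x_{n+1}-x_n\|\ge\frac{\eta_n\sqrt{\log(n+1)}}{432\,n}$$

*for infinitely many $n$.*

*Proof.* Choose orthonormal vectors $\zeta,u$, and put $C_1=\zeta^\perp$ and $\gamma=\gamma_1\gamma_2$. The constants in $O(\cdot)$ below depend only on $\gamma$. We build $C_2$ from a sequence of blocks. For each block we exhibit an approximate orbit with long steps, and then we compare it with the true orbit.

*Step 1. One block.* Fix $t\in(0,1/2]$ and a large integer $L$. Put

$$M=32^L,\quad N=M^{10},\quad\sigma=M^{-2},\quad\mu=\frac{\gamma\sigma^2}{1+\sigma^2},\quad\nu=\frac{2(1-t)}N,\quad\eta=\frac{\eta_{2N}}{36}.$$

For $\sqrt N\le n\le N$, put $j(n)=0$ and

$$s_n=\frac{2(1-t)(n-1/\mu)}{\mu n(n-1)},\qquad q_n=\Big(t+\frac{s_n}{1+\sigma^2}\Big)u .$$

Direct substitution shows that

$$s_{n+1}=\frac2{n+1}(1-t)+\frac{n-1}{n+1}(1-\mu)s_n\qquad(\sqrt N\le n<N).\tag{9}$$

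For large $L$ we have $\sqrt N\ge2/\mu$, so $s_n$ is positive and decreasing. Moreover,

$$s_{\sqrt N}=O(M^{-1}),\qquad s_N=O(M^{-6}),\qquad\mu s_N=\nu+O(M^{-6}/N).$$

Apply Lemma 3.3 with $p_1=q_N$ and $\tau=\nu\eta M^2$. We take the vectors $e_j,f_j$ orthogonal to $\zeta$ and $u$, and denote their span by $E$. Put $N_1=N$, $N_{j+1}=N_j+M^232^{-j}$ and $N'=N_{L+1}$. Then $N'\le N+M^2$ and $N'-N_L=M$. For $N_j<n\le N_{j+1}$, put

$$j(n)=j,\qquad q_n=p_j+\nu\eta(n-N_j)d_j\in[p_j,p_{j+1}].$$

Define functions on $C_1$ by

$$\ell_j(x)=\sigma\big(\langle x,u\rangle-t+\eta\psi_j(x)\big),\qquad\varphi=\max_{0\le j\le L}\ell_j .$$

Lemma 3.3(ii) shows that $\varphi(q_n)=\ell_{j(n)}(q_n)$ for $\sqrt N\le n\le N'$. For these $n$, put

$$G_n=\varphi(q_n)\nabla\ell_{j(n)}=\sigma\varphi(q_n)(u+\eta a_{j(n)}),\qquad y_n=q_n+G_n .$$

For $n\le N$, this gives $y_n=(t+s_n)u$ and $\gamma G_n=\mu s_nu$.

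The Lipschitz constant of $\varphi$ is $O(\sigma\sqrt L)$, and $\gamma\sigma\varphi(q_N)=\mu s_N$. Hence, for $N\le n\le N'$,

$$\|q_n-q_N\|=O(\sqrt LM^2/N),\qquad\gamma\sigma\varphi(q_n)=\nu+O(LM^{-2}/N),\tag{10}$$

$$\gamma G_n=\nu(u+\eta a_{j(n)})+O(L^{3/2}M^{-2}/N).\tag{11}$$

For fixed $t$ and all large $L$, the block has the following properties.

(a) $\varphi(q_n)>0$ and $\|q_n-tu\|\le t/2$ for $\sqrt N\le n\le N'$, and $\|y_{\sqrt N}\|\le1$.

(b) $\varphi(x)\le0$ whenever $x\perp E$ and $\langle x,u\rangle\le3t/4$.

(c) $\varphi(x)\le O(\sqrt LM^{-2})$ for $\|x\|\le1$.

Properties (a) and (c) follow from the estimates above. For (b), note that $\ell_j(q_N)\le\sigma s_N$ and $1+\eta\langle a_j,u\rangle\ge5/6$. So $\ell_j(x)\le\sigma(s_N-5t/24)\le0$ for such $x$.

*Step 2. The set and the step sizes.* For $i=1,2,\dots$, construct a block with $t=2^{-i}$, using mutually orthogonal spaces $E$. Denote its function by $\varphi_i$. We choose strictly increasing values of $L$, each so large that:

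- the conclusions of Step 1 hold;
- $\sqrt N$ exceeds the numbers $N'$ of all earlier blocks;
- on the unit ball, $\varphi_i$ is smaller than all the finitely many positive numbers $\varphi_k(q_n)$, where $k<i$ and $q_n$ belongs to the $k$th block.

The last requirement can be met by (c). Put

$$C_2=\{x+s\zeta:\ x\in C_1,\ s\in\mathbb R,\ \varphi_i(x)\le s\text{ for all }i\}.$$

This set is closed and convex, and it contains $0$ by (b). In each block, set

$$\lambda_n=\frac2{n+1}+\frac{2\eta\chi_j}N\qquad(N_j\le n<N_{j+1},\ 1\le j\le L).$$

Set $\lambda_n=2/(n+1)$ for all other $n$. Since $18\eta/N=\eta_{2N}/(2N)\le\eta_n/n$ for $n\le2N$, condition (7) holds, and $\lambda_n\in(0,1]$. Each block adds $O(L/N)$ to the total variation of $\{\lambda_n\}$, so this variation is finite.

We have $W_n=W_2=:W$ for $n\ge2$, and

$$Wx=x-\gamma P_{C_1}(x-P_{C_2}x)\qquad(x\in C_1).$$

Thus $x_2=u$ and $x_{n+1}=\lambda_nu+(1-\lambda_n)Wx_n$ for $n\ge2$. Since $W0=0$, we have $\|x_n\|\le1$.

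*Step 3. An approximate orbit.* Fix the $i$th block and let $\sqrt N\le n\le N'$. By (a), $\|q_n\|\le1$ and $\langle q_n,u\rangle\le\frac32\,2^{-i}$. Hence $\varphi_k(q_n)\le0$ for $k<i$ by (b), and $\varphi_k(q_n)<\varphi_i(q_n)$ for $k>i$ by Step 2. So $q=q_n+\varphi_i(q_n)\zeta$ belongs to $C_2$. For every $x+s\zeta\in C_2$,

$$\langle y_n-q,x+s\zeta-q\rangle=\varphi_i(q_n)\big(\ell_{j(n)}(x)-s\big)\le0 .$$

Therefore $P_{C_2}y_n=q$, and

$$Wy_n=y_n-\gamma G_n .$$

Put $r_n=y_{n+1}-\lambda_nu-(1-\lambda_n)Wy_n$. By (9), $r_n=0$ for $\sqrt N\le n<N$.

Now let $N\le n<N'$ and $j=j(n+1)$. Since $q_{n+1}-q_n=\nu\eta(\chi_ju-a_j)$, we have

$$r_n=\big[\nu(1+\eta\chi_j)u-\lambda_n(u-Wy_n)\big]+\big[\gamma G_{n+1}-\nu(u+\eta a_j)\big]+(1-\gamma)(G_{n+1}-G_n).$$

Here $\lambda_n=\frac2N(1+\eta\chi_j)+O(M^2/N^2)$. By (10) and (11), $u-Wy_n=(1-t)u+O(M^{-6})$. So the first bracket is $O(M^{-6}/N)$.

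By (11), the second bracket is $O(L^{3/2}M^{-2}/N)$. The last term has the same bound, except at the $L$ indices with $j(n+1)\ne j(n)$, where it is $O(\sqrt L/N)$. There are at most $M^2$ indices in all, so

$$\sum_{n=N}^{N'-1}\|r_n\|=O(L^{3/2}/N).\tag{12}$$

*Step 4. The true orbit.* Since $W$ is nonexpansive,

$$\|x_{n+1}-y_{n+1}\|\le(1-\lambda_n)\|x_n-y_n\|+\|r_n\| .$$

It follows first that

$$\|x_N-y_N\|\le2\prod_{n=\sqrt N}^{N-1}\frac{n-1}{n+1}=\frac{2\sqrt N(\sqrt N-1)}{N(N-1)}\le\frac2N .$$

Then (11) and (12) give $\|x_n-q_n\|=O(L^{3/2}/N)$ for $N\le n\le N'$. Since $\nu\ge1/N$ and $\|d_L\|\ge\sqrt L$, we obtain

$$\|x_{N'}-x_{N_L}\|\ge\frac{M\eta\sqrt L-O(L^{3/2})}{N}.\tag{13}$$

We have $\log(2N+1)\le36L$. Hence, for every $n\le2N$,

$$\eta\sqrt L\ge\frac{\eta_{2N}\sqrt{\log(2N+1)}}{216}\ge\frac{\eta_n\sqrt{\log(n+1)}}{216}.\tag{14}$$

In particular, $\eta\sqrt L$ is bounded away from zero over all blocks. So the right side of (13) is at least $M\eta\sqrt L/(2N)$ for all large $i$. One of the $M$ indices $n$ with $N_L\le n<N'$ then satisfies $\|x_{n+1}-x_n\|\ge\eta\sqrt L/(2N)$. Since $N\le n\le2N$, inequality (14) completes the proof. □

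*Remark 1.* If $0<a\le\gamma_k\le b<1$, the example satisfies all the hypotheses of [12, Theorem 3.3]. This is so under either reading of the assumption on $A$, because $Ax=x-u$ is both 1-strongly monotone and 1-inverse strongly monotone. The choice $\eta_n\equiv1$ gives the order $\sqrt{\log n}/n$. If $\eta_n\to0$, the step sizes also satisfy the condition $\lambda_n/\lambda_{n+1}\to1$ of Xu and Kim [20].

*Remark 2.* Theorem 3.1 gives the rate $O(1/n)$ under (7) whenever $\eta_n=O(1/\sqrt{\log n})$, since then $\{\omega_n\}$ is bounded. Conversely, let $\{\eta_n\}\subset(0,1]$ be nonincreasing with $\eta_n\sqrt{\log n}\to\infty$. Put

$$\eta_n'=\frac{\min_{k\ge n}\eta_k\sqrt{\log(k+1)}}{\sqrt{\log(n+1)}} .$$

This is a tolerance sequence with $\eta_n'\le\eta_n$ and $\eta_n'\sqrt{\log n}\to\infty$. So Theorem 3.2 provides an example satisfying (7) with $\limsup_nn\|x_{n+1}-x_n\|=\infty$.

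The next theorem shows that the logarithm is a nonlinear effect. Its proof adapts the numerical range argument used for products of orthogonal projections by Delyon and Delyon [9] and by Badea and Seifert [3]; see also [15].

**Theorem 3.3.** *Assume (H), and let each $T_k$ be the projection onto a closed linear subspace. Then $\|x_{n+1}-x_n\|\le c/n$ for all $n$.*

*Proof.* Pass to the complexification of $H$ and let $\|z\|=1$. We have $\langle g_kz,V_kz\rangle=\|g_kz\|^2=D_{T_k}(V_kz,0)$. So Lemma 2.2 gives

$$1-\langle W_mz,z\rangle=\sum_{k=1}^m\pi_k\|g_kz\|^2+\sum_{k=1}^{m-1}\pi_{k+1}\langle g_kz,h_{k+1}z\rangle .$$

By (4), the modulus of the right side is at most $c(1-\|W_mz\|^2)$. Letting $m\to\infty$, we see that every point $w$ of the numerical range of $W$ satisfies $|1-w|\le c(1-|w|)$.

Put $B=I-W$. Theorem 2.1 yields, for $j\ge0$ and all finite sequences of scalars $\theta_j$,

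$$\|BW^j\|\le\frac c{j+1},\qquad\Big\|\sum_j\theta_jBW^j\Big\|\le c\max_j|\theta_j| .$$

For $N\ge2$ and $m=\lfloor N/2\rfloor$, we have

$$Bx_N=BW^m(x_{N-m}-p)+\sum_{n=N-m}^{N-1}BW^{N-1-n}\varepsilon_n .$$

By (2), $\varepsilon_n$ differs from $-\lambda_n\rho AWx_N$ by at most $c(\|x_n-x_N\|/N+b^n)$. Using (3), we get

$$N\|Bx_N\|\le c+c\sum_{n=N-m}^{N-1}\frac{\|x_n-x_N\|}{N-n}\le c\big(1+\sqrt{S_N}\big).$$

Since $x_{N+1}-x_N=\varepsilon_N-Bx_N$, it follows that $S_N\le c(1+\sqrt{S_N})$. Hence $S_N\le c$. □

For comparison, we finally treat arbitrary nonexpansive mappings. The upper bound here is of a familiar type; compare [5].

**Theorem 3.4.** *Under (H), $\|x_{n+1}-x_n\|\le c/\sqrt n$ for all $n$. Conversely, for any weights and any $N\ge2$, there is an instance of (1) in the plane with $p=0$, $Ax=x-u$, $\|u\|=\rho=1$, $x_1=u$ and $1/(3n)\le\lambda_n\le3/n$ such that*

$$\|x_{N+1}-x_N\|\ge\frac{\gamma_1}{24\sqrt N}-\frac6N .$$

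*Proof.* Put $B=I-W$. By Lemma 2.3(iii), Lemma 3.1(i) and (2),

$$\|Bx_{n+1}\|^2\le\|Bx_n\|^2+\frac c{n^2},\qquad\|Bx_n\|^2\le\frac{\|x_n-p\|^2-\|x_{n+1}-p\|^2}{1-b}+\frac cn .$$

Summing the second inequality, we find $n\in[N/2,N]$ with $\|Bx_n\|^2\le c/N$. The first inequality then gives $\|Bx_N\|^2\le c/N$, and the upper bound follows from (2).

For the example, identify the plane with $\mathbb C$. Let $u=1$, $T_1x=e^{i/\sqrt N}x$ and $T_k=I$ for $k\ge2$. Each $W_n$ is multiplication by $w=1-\gamma_1+\gamma_1e^{i/\sqrt N}$. We have $|1-w|\ge\gamma_1/(2\sqrt N)$ and $|w|^2\ge1-1/(4N)$, so $|w|^j\ge1/2$ for $j\le N$.

Given signs $\epsilon_n=\pm1$, put $Z_n=\sum_{k\le n}(1+\epsilon_k/2)$ and $\lambda_n=(1+\epsilon_n/2)/Z_n$. Then

$$Z_{N-1}x_N=\sum_{n<N}(1+\epsilon_n/2)w^{N-1-n}.$$

Choosing the signs according to the real parts or to the imaginary parts of the powers of $w$, we can make $|\sum_{n<N}\epsilon_nw^{N-1-n}|\ge(N-1)/4$. After reversing all signs if necessary, we get $|Z_{N-1}x_N|\ge(N-1)/8$, and hence $|x_N|\ge1/12$. Finally, $|x_{N+1}-x_N|\ge|1-w||x_N|-2\lambda_N$. □

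*Remark 3.* We have not determined the best dependence of the constants on $b$, nor whether the logarithm in Theorem 3.1 is needed in a fixed finite dimension. The example in Theorem 3.4, unlike that in Theorem 3.2, depends on $N$.

## 4. Application

We apply the results to the convexly constrained linear inverse problem of [12, Section 4]. Let $Q\ne0$ be a bounded linear operator on $H$, let $y\in H$ and let $C_1,C_2,\dots$ be nonempty closed convex sets. Suppose that

$$S=\bigcap_{k=1}^\infty\operatorname*{argmin}_{x\in C_k}\|Qx-y\|^2$$

is nonempty. For $0<r<2/\|Q\|^2$, define

$$T_kx=P_{C_k}\big(x-rQ^*(Qx-y)\big).\tag{15}$$

These mappings are nonexpansive, and $S$ is their set of common fixed points. Let $f$ be a Fréchet differentiable convex function whose gradient is $\alpha$-strongly monotone and $\beta$-Lipschitzian. Under the hypotheses of [12, Theorem 4.1], the sequence (1) with $A=\nabla f$ converges to the minimizer of $f$ on $S$, which is the value at $y$ of the constrained generalized pseudoinverse of $Q$.

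**Theorem 4.1.** *Let $T_k$ be given by (15), let $A=\nabla f$ and assume (H). Then*

$$\|x_{n+1}-x_n\|=O(\sqrt{\log n}/n).$$

*If (7) holds with a tolerance sequence, then $\|x_{n+1}-x_n\|=O(\eta_n\sqrt{\log n}/n)$. For every choice of the weights and of the tolerance sequence, there is a problem of this form in an infinite-dimensional Hilbert space, with step sizes satisfying (7), in which the latter order is attained for infinitely many $n$.*

*Proof.* Put $\theta=\max\{1,r\|Q\|^2\}<2$. The convex function $\frac r2\|Qx-y\|^2$ has a $\theta$-Lipschitzian gradient. By Lemma 2.3(i) and (ii), every $T_k$ is $\frac{3\theta}{2-\theta}$-gradient-like. So both upper bounds follow from Theorem 3.1.

For the last assertion, take $H$, $C_k$, $u$ and $\lambda_n$ from Theorem 3.2. In $H\oplus\mathbb R$, use the sets $C_k\times\mathbb R$ and the data

$$Q(x,s)=(0,s),\qquad y=0,\qquad r=\rho=1,\qquad f(z)=\tfrac12\|z-(u,0)\|^2 .$$

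Then $T_k(x,s)=(P_{C_k}x,0)$. Starting from $(u,0)$, the method generates $(x_n,0)$, where $\{x_n\}$ is the sequence of Theorem 3.2. □
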